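# Public Contraction and Expansion: Universality from One Idle World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Zhang model hedged public announcements as belief contractions on Kripke models, and leave open how these interact with belief expansion. We show that the two operations together are universal. Over a finite set of at least three worlds, every map on the consistent belief states that exclude one fixed "idle" world is computed by a single sequence of public contractions and arrow-eliminating expansions. This fails without the idle world, and it fails if the inconsistent state is added to the domain. It follows that every belief change operator over a finite vocabulary has a Levi-style decomposition into full meet contractions and expansions, using one auxiliary atom. We characterize reachability between finite serial Kripke models that have an idle world and distinct valuations at distinct worlds. With more idle worlds, we obtain a version for higher-order beliefs that is uniform in the model. Finally, we determine exactly which maps are computable when contraction follows a fixed finite plausibility order with two idle worlds on each level.

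## 1 Introduction

A public announcement in dynamic epistemic logic (DEL) treats all agents alike: they hear the same sentence and apply the same rule to it. Belardinelli and Zhang [3] add a second kind of public announcement, the *hedged* announcement that $\varphi$ might be false, which makes agents contract on $\varphi$. They also develop a generalized logic, GDEL, for private events and for updates that no single contraction produces. They leave open how contraction interacts with expansion, how the revision obtained from the Levi identity behaves, and how their approach compares with plausibility updates.

An older question lies behind these. Levi held that changes of belief can be decomposed into contractions and expansions [10]. For one known belief state, such a decomposition is easy to find. The Levi identity for revision says more, because the same two steps work for *every* belief state. A public speaker needs this uniformity, since she cannot say different things to different listeners. Which belief changes have such a decomposition?

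We show that nearly all of them do. Over finitely many worlds (at least three), agents with distinct consistent belief states can be led to *arbitrary, independently prescribed* belief states by one public sequence of contractions and expansions. It suffices that they all exclude some world at the start, and that they all exclude some world at the end. The sequence has length polynomial in the numbers of agents and worlds (Theorem 4.1). Neither condition can simply be dropped, and sequences of Levi revisions are far weaker. One consequence is that, over a finite vocabulary and with one auxiliary atom, every operator has an analogue of the Levi identity.

Section 5 applies this to Kripke models, and gives a separate construction for higher-order beliefs that uses many idle worlds. Section 6 treats contraction guided by a fixed plausibility order. It also shows that, after a suitable encoding, public announcements emulate all plausibility updates with factual preconditions over a finite vocabulary.

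**Related literature.** Event models with postconditions can turn one finite model into another, subject to a seriality condition [5]. A similar observation is made for GDEL in [3]. Those events prescribe a separate relation for each agent. Liberatore [11] studies which doxastic states a single agent can reach by revisions chosen for her initial state. Hansson [7] expresses other contractions of a given belief set through full meet contraction. Hunter, Schwarzentruber and Tsang [9] ask whether one announcement can give several agents their respective goal beliefs. Sauerwald and Beierle [12] prove iterated revision Turing complete by building a machine into the revision operator. Here the two operations are fixed and memoryless, and one sequence must work for many belief states at once.

The main proof borrows the sliding-puzzle viewpoint of Wilson [13], and the use of maps that move a single point from Howie [8]. The only external result it uses is a theorem of Bondy [4]. Proofs that are only sketched in the text are given in full in the Appendix.

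## 2 Public contraction and expansion

Let $Ag$ be a finite nonempty set of agents. The language $\mathcal L$ is built from atoms by Boolean connectives and modalities $B_a$, with duals $\widetilde B_a$. In a Kripke model $\mathcal M=(W,R,V)$, we call the sets $R_a(w)$ the *belief states* of $\mathcal M$, and write $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$.

For $S,Y\subseteq W$, define

$$
\mathsf{might}(Y):\ S\mapsto\begin{cases}S\cup Y&\text{if }S\cap Y=\emptyset,\\ S&\text{otherwise,}\end{cases}
\qquad\qquad
\mathsf{not}(Y):\ S\mapsto S\setminus Y .
$$

**Definition 2.1 (Contraction and expansion).** The *contraction* $\div\varphi$ applies $\mathsf{might}([\![\neg\varphi]\!])$ to every belief state of $\mathcal M$. The *expansion* $+\varphi$ applies $\mathsf{not}([\![\neg\varphi]\!])$ to every belief state. Both leave $W$ and $V$ unchanged.

The first operation is the one introduced in [3]. The second is the arrow-eliminating announcement of [6]. It matters that expansion keeps the worlds, so that a later contraction can make them accessible again. On the set of models of a propositional theory, the two operations are full meet contraction and expansion in the sense of AGM [1].

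**Definition 2.2 (Scripts and idle worlds).** A *script* is a finite sequence of contractions and expansions, each evaluated in the model produced by the preceding ones. A *script over a set $W$* is a finite sequence of steps $\mathsf{might}(Y)$ and $\mathsf{not}(Y)$ with $Y\subseteq W$. Scripts act from left to right, and we write $\mathcal M\sigma$ and $S\sigma$ for their results. A world is *idle* for a list of belief states, or for a model, if it belongs to none of those states.

A model is *separated* if any two of its worlds differ on some atom. In a finite separated model every set of worlds is defined by a propositional formula, so the two kinds of script have the same effects. Having an idle world then means that the belief states share a factual belief that is false somewhere in the model.

## 3 Revision and its limitations

Combining the two operations already has unexpected effects in small models.

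**Example 3.1.** Alice believes that a meeting is on Monday, and Clark believes that it is on Tuesday. Bob makes six announcements to both of them. The table lists the days that each considers possible.

| Bob says that the meeting… | Alice | Clark |
|---|---|---|
| (initially) | Mo | Tu |
| might be on Tu or We | Mo, Tu, We | Tu |
| might be on Mo or Th | Mo, Tu, We | Mo, Tu, Th |
| is not on Mo or Tu | We | Th |
| might be on Tu or Th | Tu, We, Th | Th |
| might be on Mo or We | Tu, We, Th | Mo, We, Th |
| is not on We or Th | Tu | Mo |

Alice and Clark remain consistent throughout, and they end up having exchanged their beliefs.

Revision cannot do this. For nonempty $X$, the Levi identity defines revision by $X$ as $\mathsf{might}(X);\mathsf{not}(W\setminus X)$. It sends $S$ to $S\cap X$ if this is nonempty, and to $X$ otherwise.

**Proposition 3.2.** *Suppose two agents undergo the same sequence of revisions. Then either their final belief states are comparable under inclusion, or neither gives up a belief at any step.*

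*Proof.* An agent gives up a belief only when her state is disjoint from the input $X$. Her new state is then $X$, which contains the other agent's new state. Moreover, comparability is preserved. Indeed, let $S\subseteq S'$. If $S$ meets $X$, the new states are $S\cap X\subseteq S'\cap X$. Otherwise the first becomes $X$ and contains the second. ∎

## 4 A universality theorem

Once contraction and expansion may be used independently, Example 3.1 becomes an instance of a general result.

**Theorem 4.1 (Universality).** *Let $W$ be a finite set of $n\ge3$ worlds. Let $S_1,\dots,S_m$ be distinct subsets of $W$, where $1\le m<2^{n-1}$, and let $T_1,\dots,T_m$ be any subsets of $W$. Suppose that*

1. *some world is idle for $T_1,\dots,T_m$, and*
2. *some world is idle for $S_1,\dots,S_m$, or $m\le n$.*

*Then there is a script $\sigma$ over $W$ of length $O(mn^4)$ such that $S_i\sigma=T_i$ for all $i$.*

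*Proof sketch.* Fix an idle world $z$, and view the subsets of $U=W\setminus\{z\}$ as the vertices of a cube. Using $z$ as temporary storage, a script can rotate the cube. The step $\mathsf{might}(W)$ affects only the vertex $\emptyset$, and rotations can bring any vertex to that position. This allows us to move any single vertex to its antipode or to a neighbour of its antipode. Since $m<2^{n-1}$, some vertex is unoccupied, so these moves form a sliding puzzle. An eleven-move identity, applied recursively, moves any vertex to any unoccupied one without disturbing the rest. Arbitrary permutations and mergers follow. ∎

**Corollary 4.2.** *Let $W$ be finite with at least three worlds, and let $z\in W$. Every function from the nonempty subsets of $W\setminus\{z\}$ to the subsets of $W\setminus\{z\}$ is computed by a script.*

The linear dependence on $m$ in Theorem 4.1 is necessary. Scripts of length at most $\ell$ compute at most $2^{(n+1)\ell}$ maps, while $2^{(n-1)m}$ lists of targets have a given idle world. So some lists require $\ell\ge m/2$.

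### 4.1 The role of the hypotheses

The next result shows that condition 1 cannot be omitted, and that the bounds $m\le n$ and $m<2^{n-1}$ are sharp.

**Proposition 4.3.** *Let $W$ have $n\ge3$ worlds.*

1. *No script sends a pair of states other than $(T,W\setminus T)$ to $(T,W\setminus T)$.*
2. *Every script either fixes each of the $n+1$ states $W$ and $W\setminus\{x\}$, for $x\in W$, or sends two of them to the same state.*
3. *If a script permutes all $2^{n-1}$ subsets of $W\setminus\{z\}$, then it preserves the sizes of their symmetric differences. In particular, not every permutation is computed by a script.*

The scripts of Theorem 4.1 may contain false announcements and may pass through the inconsistent state. Both can be avoided when the initial and final beliefs are true.

**Corollary 4.4.** *In Theorem 4.1, suppose also that $n\ge4$, that $m<2^{n-2}$, that both lists have an idle world, and that $w$ belongs to every $S_i$ and every $T_i$. Then the script can be chosen so that every expansion is true at $w$, and $w$ stays in every agent's state throughout.*

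*Proof.* Apply the theorem over $W\setminus\{w\}$ to the states $S_i\setminus\{w\}$ and $T_i\setminus\{w\}$. A step whose argument omits $w$ commutes with adding $w$ to a state. ∎

### 4.2 Levi identities

We now state the result for propositional theories. Here a script is a sequence of full meet contractions and expansions.

**Corollary 4.5.**

1. *Let $P$ be a finite nonempty set of atoms, and let $q\notin P$. For every map $K\mapsto K^\circ$ on the theories over $P$, there is a script $\sigma$ over $P\cup\{q\}$ with the following property: for every $K$, the $q$-free formulas in $Cn(K)\sigma$ are exactly those in $K^\circ$.*
2. *Over an infinite set of atoms, let $K_1,\dots,K_m$ be distinct theories, and let $\theta_1,\dots,\theta_m$ be formulas whose disjunction is not a tautology. Then one script sends each $K_i$ to $Cn(\theta_i)$.*

Part 1 covers, for each fixed input, every revision, update, contraction or forgetting operator whose result is determined by the prior theory. As in the Levi identity, the script depends on the input but not on the theory being changed. It also covers perverse operators, such as the one sending $Cn(\alpha)$ to $Cn(\neg\alpha)$ for all $\alpha$. Over a finite vocabulary, then, decomposability into AGM steps puts no constraint on an operator once an auxiliary atom is allowed.

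## 5 Reachable Kripke models

Say that $\mathcal N=(W,R',V)$ is *reachable* from $\mathcal M=(W,R,V)$ if $\mathcal N=\mathcal M\sigma$ for some script $\sigma$. Every step applies one map to all belief states. Hence reachability requires that, for all agents $a,b$ and worlds $w,v$,

$$R_a(w)=R_b(v)\quad\text{implies}\quad R'_a(w)=R'_b(v).\tag{$*$}$$

**Theorem 5.1.** *Let $\mathcal M$ and $\mathcal N$ be finite separated models with the same $n\ge3$ worlds and the same valuation. Suppose that each has an idle world, and that $\mathcal M$ has fewer than $2^{n-1}$ distinct belief states, as it does if it is serial. Then $\mathcal N$ is reachable from $\mathcal M$ if and only if $(*)$ holds. In that case $O(|Ag|\,n^5)$ propositional announcements suffice. If there is only one agent, $\mathcal M$ need not have an idle world.*

*Proof.* Let $S_1,\dots,S_m$ be the distinct belief states of $\mathcal M$, so that $m\le|Ag|\,n$. By $(*)$, each has a well-defined target in $\mathcal N$. Apply Theorem 4.1, using the alternative $m\le n$ when there is one agent. ∎

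So in these models the only limit on public communication is that it cannot separate identical belief states. For instance, Section 7 of [3] gives a four-world update that no single contraction produces. It becomes a script once we add an idle world, with a new valuation and with the belief states of one of the old worlds.

The theorem also supplies a substitute for Recovery. Suppose $\mathcal M$ satisfies its hypotheses, including the idle world, and $\mathcal M\sigma$ also has an idle world. Then a further script restores $\mathcal M$ exactly when $\sigma$ has merged no two of its belief states.

There is also a consequence for models without idle worlds.

**Theorem 5.2.** *Let $\mathcal M$ be a finite separated model with $n\ge3$ worlds and $m<2^{n-1}$ distinct belief states. Every model reachable from $\mathcal M$ is reachable in $O(mn^4)$ steps. For fixed $Ag$, it is NP-complete to decide whether some script makes a given formula of $\mathcal L$ true at a given world of a given finite separated model.*

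*Proof.* Regard a script as a script over $W$, and delete the steps that change nothing. A run of contractions then has length at most $mn$. If there are expansions, there is an idle world immediately after the first one and immediately after the last one. Replace the part between these two moments using Theorem 4.1.

For fixed $Ag$, the excluded cases have $n<3$ or $2^{n-1}\le|Ag|\,n$. In these cases $n$ is bounded, and so is the length of shortest scripts. Guessing a script over $W$ therefore gives membership in NP.

For hardness, take a Boolean formula $\beta(p_1,\dots,p_k)$. Use worlds $w_1,\dots,w_k$ with universal relations, and make $p_i$ true only at $w_i$. An expansion can leave any subset accessible. So $\beta(\widetilde B_ap_1,\dots,\widetilde B_ap_k)$ can be made true exactly when $\beta$ is satisfiable. ∎

### 5.1 Higher-order beliefs

In a general Kripke model, worlds may differ only in what is believed at them. A script changes those beliefs, and so it can erase distinctions that its later steps need. We overcome this by keeping a record in additional idle worlds.

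Fix a finite nonempty set $\Phi\subseteq\mathcal L$ that is closed under subformulas. The *type* of a world is the set of formulas in $\Phi$ true there. A *profile* is a set of subsets of $\Phi$, and the profile of a belief state is the set of types of its members. There are $k=2^{2^{|\Phi|}}$ profiles. A *policy* is any function $f$ from profiles to profiles.

Fix $2k$ atoms outside $\Phi$, called *markers*. A model is *prepared* if every marker is true somewhere, no world satisfies two markers, and all marked worlds are idle. Any model can be prepared by adding $2k$ inaccessible worlds labelled with new atoms.

For prepared $\mathcal M$, define $\mathcal M^f$ by replacing each belief state of profile $A$ with the set of unmarked worlds whose type in $\mathcal M$ belongs to $f(A)$.

**Theorem 5.3.** *For every policy $f$ there is a script $\sigma$, consisting of $2k$ contractions and two expansions, such that $\mathcal M\sigma=\mathcal M^f$ for every prepared model $\mathcal M$, finite or infinite.*

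*Proof sketch.* The script follows Example 3.1. A first round of contractions gives each belief state marked worlds that encode its profile, and an expansion discards the unmarked worlds. A second round adds the targets, and an expansion discards the marked worlds. The markers keep the original types definable throughout. ∎

In the terms of [3], $\mathcal M^f$ is a generalized product update with empty relations $Q_a$. Its events specify a world's type, whether the world is marked, and each agent's profile there. The policy determines $Q_a^+$. On prepared models, all these GDEL updates therefore reduce to public announcements.

## 6 Plausibility orders

Full meet contraction adds every counterexample to the contracted belief, and one might suspect that universality depends on this. Suppose instead that the agents share a fixed plausibility order on a finite set $W$, with levels $L_1,\dots,L_r$ from most to least plausible. In a *ranked script*, the step $\mathsf{might}(Y)$ still affects exactly the states disjoint from $Y$, but it adds only the most plausible members of $Y$. Write $L_{\ge j}=L_j\cup\dots\cup L_r$, and similarly $L_{>j}$.

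**Theorem 6.1.** *Suppose each level has at least three worlds, and obtain $X$ from $W$ by removing two worlds from each level. A map $f:\wp(X)\to\wp(X)$ is computed by a ranked script if and only if, for every $j$, the set $f(S)\cap L_j$ depends only on $S\cap L_{\ge j}$.*

*Proof sketch.* Every ranked step respects this direction of dependence. Conversely, Theorem 4.1 applies within each level. A ranked contraction can test less plausible levels without changing them, so the construction can be made conditional on those levels. ∎

Thus a fixed order imposes just one restriction: information cannot pass from more plausible to less plausible levels.

We next consider orders that change. A plausibility model, as in [3], gives each agent a total preorder on worlds in which every nonempty set has minimal elements. Belief is truth at the minimal worlds. The update $\mathcal P*\mathcal E$ consists of the pairs $(w,e)$ with $w$ satisfying the precondition of $e$. It compares them first by the agent's order on events, and then by her order on worlds [2].

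**Corollary 6.2.** *Fix a finite nonempty set $P$ of atoms. One can assign a finite KD45 model $K(\mathcal P)$ to every plausibility model $\mathcal P$, and a propositional script $\sigma_{\mathcal E}$ to every plausibility event model $\mathcal E$ with propositional preconditions over $P$, so that:*

1. *$K(\mathcal P)$ realizes every $P$-valuation, and worlds of $\mathcal P$ and $K(\mathcal P)$ that agree on $P$ satisfy the same formulas of $\mathcal L$ over $P$;*
2. *$K(\mathcal P)\sigma_{\mathcal E}=K(\mathcal P*\mathcal E)$ whenever the product is nonempty.*

*Proof.* Let $\Omega=\wp(P)$. Agent $a$'s order induces a total preorder $\trianglelefteq_a$ on the realized members of $\Omega$, by comparing their best worlds. Let $\Sigma$ be the finite set of pairs $s=(a,\trianglelefteq)$, where $a\in Ag$ and $\trianglelefteq$ is a total preorder on a nonempty subset of $\Omega$. Give the members of $\Sigma$ distinct nonempty codes $c(s)\subseteq H$, for some finite set $H$. Put

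$$S_s=\mathrm{Min}(\trianglelefteq)\times c(s).$$

The worlds of $K(\mathcal P)$ are $(\Omega\times H)\cup\{z\}$. The world $(u,h)$ has $P$-valuation $u$, and further atoms separate the worlds. Agent $a$'s belief state at every world is $S_{(a,\trianglelefteq_a)}$. Part 1 follows by induction on formulas, because $B_a$ ranges over the same $P$-valuations in both models.

In $\mathcal P*\mathcal E$, a best world with valuation $u$ pairs a best $u$-world with a best event whose precondition $u$ satisfies. So $\mathcal E$ induces a partial map on $\Sigma$ that does not depend on $\mathcal P$. The states $S_s$ are distinct and nonempty, and they omit $z$. Corollary 4.2 therefore supplies $\sigma_{\mathcal E}$. ∎

## 7 Conclusion and future work

On a finite set of at least three worlds, one of them idle, public contraction and expansion compute every operation on consistent belief states. Their power comes from the conditional form of hedged announcements: an agent responds only if she had excluded the announced possibility. A speaker can use this test to treat different listeners differently, even though each step is an AGM operation.

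Several questions remain. We have bounded the length of scripts between finite separated models without idle worlds, but have no structural criterion for their existence. The factor $n^4$ is unlikely to be optimal. We do not know how few markers suffice in Theorem 5.3. Finally, it would be useful to know which constraints on trust or memory protect agents from this kind of manipulation.

## Appendix A: Proofs

### Proof of Theorem 4.1

For distinct $x,y\in W$, let
$$\tau_{xy}=\mathsf{might}(\{x,y\});\mathsf{not}(\{x\}).$$
Suppose $y\notin S$. Then $S\tau_{xy}=S\setminus\{x\}$ if $x\in S$, and $S\tau_{xy}=S\cup\{y\}$ if $x\notin S$. So $\tau_{xy}$ is a bijection from $\wp(W\setminus\{y\})$ to $\wp(W\setminus\{x\})$, with inverse $\tau_{yx}$.

Fix a world $z$ that is idle for the targets. Put $U=W\setminus\{z\}$, so that $|U|\ge2$. Write $\oplus$ for symmetric difference.

**Lemma A.1.** *Let $S,T\subseteq U$, and suppose that $S\oplus T$ contains all but at most one world of $U$. There is a script of length $O(n)$ that sends $S$ to $T$ and fixes every other subset of $U$.*

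*Proof.* First let $S=\emptyset$. If $T=U$, use
$$\mu_U=\mathsf{might}(U).$$
If $T=U\setminus\{y\}$, use
$$\mu_T=\mathsf{might}(W);\tau_{yz};\tau_{zy}.$$
This sends $\emptyset$ to $W$, then to $W\setminus\{y\}$, and then to $U\setminus\{y\}$. On a nonempty subset of $U$, the first step does nothing and the remaining two parts cancel.

For the general case, define for distinct $x,y\in U$ the *turn*
$$\rho_{xy}=\tau_{xz};\tau_{yx};\tau_{zy}.$$
It acts on the membership bits of $x,y,z$ by
$$(i,j,0)\mapsto(0,j,1-i)\mapsto(1-j,0,1-i)\mapsto(1-j,i,0),$$
and it leaves the other bits alone. It is therefore a permutation of $\wp(U)$ of order four that preserves sizes of symmetric differences. It runs through all four values of $(i,j)$, so a suitable power removes both $x$ and $y$ from any given state.

Consequently some product $g$ of at most $3n$ turns sends $S$ to $\emptyset$. Its inverse $g^{-1}$ is also a product of at most $3n$ turns. The set $Tg$ has at least $|U|-1$ elements, and $g;\mu_{Tg};g^{-1}$ is the required script. ∎

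Call the scripts $g;\mu_{Tg};g^{-1}$ *basic*.

**Lemma A.2.** *For all distinct $H,H'\subseteq U$, some concatenation of $O(n^3)$ basic scripts sends $H'$ to $H$ and fixes every subset of $U$ other than $H$ and $H'$.*

*Proof.* Call such a script a *slide* of $H'$ into $H$. It agrees with the transposition $(H\ H')$ on $\wp(U)\setminus\{H\}$.

Given a walk $H_0,\dots,H_\ell$, perform the slides of $H_j$ into $H_{j-1}$ for $j=1,\dots,\ell$. After $j$ slides, the image of $\wp(U)\setminus\{H_0\}$ is $\wp(U)\setminus\{H_j\}$. So on $\wp(U)\setminus\{H_0\}$ the whole script agrees with the product
$$(H_0\ H_1)(H_1\ H_2)\cdots(H_{\ell-1}\ H_\ell).$$

Put $J=U\setminus(H\oplus H')$, a proper subset of $U$. We use induction on $|J|$, for all $H,H'$ at once. Lemma A.1 handles $|J|\le1$. Otherwise, split $J$ into nonempty parts $J_1,J_2$ whose sizes differ by at most one, and put
$$A=U,\qquad B=U\setminus J_1,\qquad C=U\setminus J_2.$$
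Then $A\oplus B\oplus C=H\oplus H'$. The three sets are linearly independent over $\mathbb F_2$, since they have the same span as the disjoint nonempty sets $J_1$, $J_2$ and $U\setminus J$. Slides with difference $A$, $B$ or $C$ exist by induction.

Write $0,a,ab,\dots$ for the eight distinct states $H,\ H\oplus A,\ H\oplus A\oplus B,\dots$, so that $H'=abc$. Use the walk
$$0,\ a,\ ab,\ abc,\ bc,\ b,\ ab,\ a,\ 0,\ b,\ bc,\ abc.$$
The states other than $0$ that occur in it move as follows. The labels number the eleven slides.

$$
\begin{aligned}
&a\xrightarrow{1}0\xrightarrow{8}a,
&&ab\xrightarrow{2}a\xrightarrow{7}ab,\\
&bc\xrightarrow{4}abc\xrightarrow{11}bc,
&&b\xrightarrow{5}bc\xrightarrow{10}b,\\
&abc\xrightarrow{3}ab\xrightarrow{6}b\xrightarrow{9}0.
\end{aligned}
$$

States outside the walk are fixed. So this is a slide of $H'$ into $H$.

The walk uses difference $A$ five times, and differences $B$ and $C$ three times each. Let $t_j$ bound the number of basic scripts used when $|J|\le2^j$. We may take $t_0=1$ and $t_{j+1}=5+6t_j$, which gives $t_j=2\cdot6^j-1$. For $j=\lceil\log_2n\rceil$, this is $O(n^3)$. ∎

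We can now prove the theorem. Bondy's theorem [4] states that for any at most $n$ distinct subsets of an $n$-element set, there is an element whose deletion leaves them distinct. So if $m\le n$, one step $\mathsf{not}(\{x\})$ creates an idle world and keeps the states distinct. In either case of condition 2, we may thus assume that some $z'$ is idle for the $S_i$. If $z'\ne z$, apply $\tau_{zz'}$. The states are now distinct subsets of $U$.

Think of them as held by $m$ agents. Since $m<2^{|U|}$, some subset $H$ of $U$ is always unoccupied. We can exchange the occupants of any two states $S,S'$ without moving anyone else. If one of the two is unoccupied, a single slide does this. Otherwise, use the walk $H,S,S',H$.

First bring together all agents with the same target. Suppose two of them occupy different states $S$ and $S'$. Exchange $S'$ with $U\setminus S$, unless these are equal. Then apply the basic script that sends $S$ to $U\setminus S$. This reduces the number of occupied states, and agents sharing a state still share a target. After fewer than $m$ repetitions, different occupied states have different targets.

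Now take each group in turn and exchange its current state with its target, unless it is already there. This never displaces a group placed earlier. In total we have used $O(m)$ slides and further basic scripts, so the length is $O(mn^4)$. ∎

When $z$ is already idle for the $S_i$, the script just constructed can be taken to consist of basic scripts only. We use this in the proof of Theorem 6.1.

### Proof of Proposition 4.3

Steps with empty argument do nothing, so we ignore them.

(1) Consider the last step that changes the pair. If it is $\mathsf{not}(Y)$, the resulting states both omit $Y$, so they do not cover $W$. If it is $\mathsf{might}(Y)$, one resulting state contains $Y$ and the other meets $Y$, so they intersect. In neither case are they complements.

(2) If $x\in Y$, then $\mathsf{not}(Y)$ merges $W$ and $W\setminus\{x\}$. So does $\mathsf{might}(\{x\})$. If $|Y|\ge2$, then $\mathsf{might}(Y)$ fixes all the listed states.

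(3) Follow the image of $\wp(W\setminus\{z\})$ through the script. Every step must be injective on the current image. Put $F_x^0=\{S:x\notin S\}$ and $F_x^1=\{S:x\in S\}$. Call a map an *isometry* if it preserves sizes of symmetric differences.

On either family, $\mathsf{not}(Y)$ is injective only if $Y=\{x\}$, and it is then an isometry onto $F_x^0$. If $x\notin Y$, then $\mathsf{might}(Y)$ is not injective on either family, because it merges the least member $S$ with $S\cup Y$. If $x\in Y$, it fixes $F_x^1$ pointwise.

It remains to consider $\mathsf{might}(Z\cup\{x\})$ on $F_x^0$, where $x\notin Z$. For $Z=\emptyset$, it is an isometry onto $F_x^1$. For $Z=\{y\}$, it is an isometry onto $F_y^1$. For $|Z|\ge2$, its image is
$$G=\{S:x\notin S,\ S\cap Z\ne\emptyset\}\ \cup\ \{S:Z\cup\{x\}\subseteq S\}.$$

We claim that every step injective on $G$ fixes it pointwise. The family $G$ contains $W$, $W\setminus\{x\}$ and every $W\setminus\{x,u\}$. So no $\mathsf{not}(Y)$ is injective on it. If $Z\subseteq Y$, then $\mathsf{might}(Y)$ fixes every member. Otherwise, $W\setminus(Y\cup\{x\})$ belongs to $G$, and $\mathsf{might}(Y)$ merges it with $W$ or with $W\setminus\{x\}$. This proves the claim.

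Since $W\in G$, a script ending at $F_z^0$ cannot pass through $G$. Hence all its steps are isometries. The permutation that exchanges $\emptyset$ with a singleton and fixes the other states is not an isometry. ∎

### Proof of Corollary 4.5

(1) Let $W$ be the set of valuations of $P\cup\{q\}$, so that $n=2^{|P|+1}\ge4$. Begin with $+q$. The theories over $P$ now give $2^{n/2}<2^{n-1}$ distinct states. Assign to the state for $K$ the target $[\![K^\circ]\!]\cap[\![q]\!]$. Every $\neg q$-world is idle for both lists, so Theorem 4.1 applies.

(2) Choose a finite set $P$ of atoms that contains those of the $\theta_i$, satisfies $2^{|P|}\ge\max(m,3)$, and is large enough that the $K_i$ have distinct consequences over $P$. Partition all valuations into blocks according to their restrictions to $P$.

The *trace* of a theory is the set of blocks that its models meet. Taking traces commutes with contraction and expansion by formulas over $P$. The $K_i$ have distinct traces, and some block satisfies none of the $\theta_i$. So Theorem 4.1, with $m\le n$, gives a script producing the desired traces.

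Let $z$ be a block idle for these traces. Append $\tau_{yz};\tau_{zy}$ for every other block $y$. This leaves the final traces unchanged, and ensures that every block is removed at some step. Once a block has been removed, each agent's set of models always either contains it or is disjoint from it. So the final set of models of the $i$-th theory is exactly $[\![\theta_i]\!]$. ∎

### Proof of Theorem 5.3

List the profiles as $A_1,\dots,A_k$ so that $A_j\subseteq A_i$ implies $j\le i$. Note that $k\ge4$. Name the markers $c_1,\dots,c_k,d_1,\dots,d_k$. Put $C_i=[\![c_i]\!]$, $D_i=[\![d_i]\!]$ and $C=\bigcup_iC_i$.

Throughout, types and profiles refer to the original model $\mathcal M$. Let $N_i$ be the set of unmarked worlds whose type is outside $A_i$. Let $T_i$ be the set of unmarked worlds whose type is in $f(A_i)$. Perform the following steps:

1. $\mathsf{might}(N_i\cup(C\setminus C_i)\cup D_i)$, for $i=1,\dots,k$;
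2. remove all unmarked worlds from the belief states;
3. $\mathsf{might}(T_i\cup C_i)$, for $i=1,\dots,k$;
4. remove all marked worlds from the belief states.

Consider a state $S$ with profile $A_j$. For $i<j$ we have $A_j\not\subseteq A_i$. So $S$ meets $N_i$, and the $i$-th step of phase 1 leaves it alone. The $j$-th step affects it, because $S$ misses $N_j$ and contains no marked world. The state then contains $C\setminus C_j$. Since $k\ge3$, this meets every $C\setminus C_i$, so the rest of phase 1 leaves the state alone.

After phase 2 the state is $(C\setminus C_j)\cup D_j$. It contains $C_i$ for all $i\ne j$, and it misses $T_j\cup C_j$. So exactly the $j$-th step of phase 3 affects it. Phase 4 leaves $T_j$, as required.

It remains to express these steps by formulas that do not depend on $\mathcal M$. Define $\varphi^\dagger$ for $\varphi\in\Phi$ by leaving atoms unchanged, commuting with the Boolean connectives, and setting

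$$
(B_a\psi)^\dagger=
\Big(\bigwedge_{j}\neg\widetilde B_ad_j\ \wedge\ B_a\psi^\dagger\Big)
\ \vee\bigvee_{j\,:\,\psi\in t\text{ for all }t\in A_j}\widetilde B_ad_j .
$$

Before each step, every belief state is of one of two kinds. Either it is unchanged and meets no $D_j$, or it meets exactly the $D_j$ that corresponds to its original profile. By induction on $\varphi$, the formula $\varphi^\dagger$ therefore defines in the current model the set that $\varphi$ defined in $\mathcal M$. The first disjunct handles unchanged states, and the second handles the others.

Thus each set used in the four phases is defined, when it is used, by a fixed Boolean combination $\chi$ of markers and formulas $\varphi^\dagger$. The corresponding announcement is $\div\neg\chi$ or $+\neg\chi$. ∎

### Proof of Theorem 6.1

For necessity, we check that after any ranked step, the part of a state in $L_{\ge j}$ depends only on its previous part in $L_{\ge j}$. This is clear for $\mathsf{not}(Y)$, and for $\mathsf{might}(Y)$ with $Y\subseteq L_{\ge j}$. For any other $Y$, contraction adds no world of $L_{\ge j}$. The property is preserved under composition.

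For sufficiency, choose $z_j\in L_j\setminus X$ and put $U_j=L_j\setminus\{z_j\}$. A step whose argument lies within $L_j$ acts on that level as an unranked step, and leaves the other levels unchanged.

Fix $j$ and $Z\subseteq X\cap L_{>j}$. Consider the map
$$S\mapsto f(S\cup Z)\cap L_j\qquad(S\subseteq X\cap L_j).$$
It has $2^{|L_j|-2}$ arguments, and $z_j$ is idle for its arguments and values. By the proof of Theorem 4.1, it is computed by a concatenation $\sigma$ of basic scripts over $L_j$.

Each of these has the form $g;\mu;g^{-1}$, where $\mu$ begins with $\mathsf{might}(U_j)$ or $\mathsf{might}(L_j)$. Obtain $\sigma'$ by adding $L_{>j}$ to the argument of that step in every basic script. This does not change the most plausible members of the argument.

Now take a state that omits all the $z_i$. If it is disjoint from $L_{>j}$, then $\sigma'$ acts on it as $\sigma$ does. Otherwise every modified step does nothing. In that case the rest of $\mu$ is empty or has the form $\tau_{yz_j};\tau_{z_jy}$, so each basic script acts as the identity.

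Using turns within the levels above $j$, choose a permutation $h$ of $\wp(\bigcup_{i>j}U_i)$ that sends $Z$ to $\emptyset$. On $\wp(X)$, the script $h;\sigma';h^{-1}$ then applies the displayed map to level $j$ of those states whose part in $L_{>j}$ is $Z$. It changes nothing else.

Concatenate these scripts over all $Z$. The part in $L_{>j}$ is restored each time, so exactly one of them applies to each state. Finally, do this for $j=1,\dots,r$ in order. When level $j$ is treated, the part of the state in $L_{\ge j}$ is still the original one. By the hypothesis on $f$, level $j$ receives the value $f(S)\cap L_j$. So the whole script computes $f$. ∎

## References

[1] C. E. Alchourrón, P. Gärdenfors and D. Makinson (1985). On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530.

[2] A. Baltag and S. Smets (2008). A qualitative theory of dynamic interactive belief revision. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*. Amsterdam University Press.

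[3] G. Belardinelli and S. Zhang (2026). Belief contraction in dynamic epistemic logic. *AiML 2026*. arXiv:2606.31861.

[4] J. A. Bondy (1972). Induced subsets. *Journal of Combinatorial Theory, Series B* 12, 201–202.

[5] H. van Ditmarsch and B. Kooi (2008). Semantic results for ontic and epistemic change. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*. arXiv:cs/0610093.

[6] J. Gerbrandy and W. Groeneveld (1997). Reasoning about information change. *Journal of Logic, Language and Information* 6, 147–169.

[7] S. O. Hansson (2008). Specified meet contraction. *Erkenntnis* 69, 31–54.

[8] J. M. Howie (1966). The subsemigroup generated by the idempotents of a full transformation semigroup. *Journal of the London Mathematical Society* 41, 707–716.

[9] A. Hunter, F. Schwarzentruber and E. Tsang (2017). Belief manipulation through propositional announcements. *IJCAI 2017*.

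[10] I. Levi (1991). *The Fixation of Belief and Its Undoing*. Cambridge University Press.

[11] P. Liberatore (2025). Iterated belief revision: from postulates to abilities. arXiv:2507.02319.

[12] K. Sauerwald and C. Beierle (2022). Iterated belief change, computationally. arXiv:2202.08856.

[13] R. M. Wilson (1974). Graph puzzles, homotopy, and the alternating group. *Journal of Combinatorial Theory, Series B* 16, 86–96.
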